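# ON SIMULTANEOUS MINIMAX ESTIMATION OF A FRACTIONAL DERIVATIVE ON AN INTERVAL AND AT ITS POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of order $-\frac12$ of a periodic function from a known Sobolev ball is estimated in Gaussian white noise of level $\varepsilon$. We ask how small the maximal integrated and the maximal pointwise squared risks of one estimate can be at the same time. At each fixed interior point, the trade-off curve is found up to $O(\varepsilon^2)$. It is a rescaled copy of Bickel's curve for a scalar normal mean, and the scale contains an iterated logarithm that occurs in neither minimax risk. No estimate is first-order minimax for both losses. Among the estimates that are second-order minimax on the interval, the least maximal pointwise risk has order $\varepsilon^2\log\varepsilon^{-2}\log\log\varepsilon^{-2}$, and we find its exact constant.

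**Key words.** fractional derivative, second-order minimax risk, global and pointwise risks, constrained estimation

## 1. Introduction

Let a periodic function $f$ with zero mean be observed in white noise,

$$dX(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1],\tag{1.1}$$

and let $\int_0^1[f^{(\beta)}(t)]^2dt\le P$, where $\beta>0$ and $P>0$ are known. The object of interest is the Weyl derivative $f^{(-1/2)}$. It is the white noise counterpart of the distribution function in the Wicksell problem (see [9], [10]).

Golubev and Enikeeva [9] studied two losses: the integrated squared error and the squared error at a point. Both minimax risks have order $\varepsilon^2\log\varepsilon^{-2}$. They found the first up to $o(\varepsilon^2)$ for $\beta>\frac12$, and enclosed the second between explicit bounds that differ by $O(\varepsilon^2)$. Their two upper bounds come from two different linear estimates. Since an estimated curve is used both as a whole and through its values, one would like to improve these results by attaining both bounds with a single estimate. We show that this is impossible, and determine how close one can come.

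The nearest earlier work is that of Cai, Low, and Zhao [6], on estimation of $f$ itself over Besov balls. They proved that, when the global and pointwise rates differ, an estimate with the optimal global rate loses a logarithmic factor at points. Their result concerns rates, and its mechanism is related to the price of adaptation found by Lepski [13] and by Brown and Low [5]. For the order $-\frac12$ the two rates coincide, so the question concerns constants and second terms.

The answer involves a classical scalar problem: to minimize the maximal risk for a normal mean, given the risk at zero. It goes back to Hodges and Lehmann [11] and was studied by Bickel [3], [4]; see [2] for a recent treatment. We prove that the trade-off between the two losses is a rescaled copy of the scalar trade-off, with a remainder $O(\varepsilon^2)$. This precision requires a curved family of alternatives and an exponential bound for the tails of a least favorable scalar prior.

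We then examine the end of the curve, where the integrated risk is nearly minimax. There the best pointwise risk depends explicitly on the remainder allowed in the integrated risk. It is attained by an estimate that measures how much of the Sobolev norm the low frequencies have used.

All results concern the model (1.1). We do not transfer them to the Wicksell sampling model.

## 2. Statement of the problem and main results

Take the Fourier coefficients of (1.1) with respect to the pairs $\sqrt2\cos2\pi kt$, $\sqrt2\sin2\pi kt$, and divide them by $\varepsilon$. This gives

$$X_k=\theta_k+\xi_k\in\mathbf R^2,\qquad k=1,2,\dots,$$

with independent standard Gaussian vectors $\xi_k$. The parameter set is

$$\Theta=\Big\{\theta:\ \|\theta\|_\beta^2=\sum_kk^{2\beta}|\theta_k|^2\le n\Big\},\qquad n=\frac{P}{(2\pi)^{2\beta}\varepsilon^2}.$$

Moreover, $f^{(-1/2)}=\varepsilon\pi^{-1/2}u$, where

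$$u(t)=\sum_kk^{-1/2}\langle\theta_k,e_k(t)\rangle,\qquad e_k(t)=\Big(\cos\big(2\pi kt-\tfrac\pi4\big),\ \sin\big(2\pi kt-\tfrac\pi4\big)\Big).$$

We estimate $u$, so all risks below are measured in units of $\varepsilon^2/\pi$. Note that $\int_0^1u^2dt=\sum_k|\theta_k|^2/(2k)$.

An estimate $\hat u$ is a measurable function of the observations and of $t$. Its risks are

$$G(\hat u)=\sup_{\theta\in\Theta}\mathbf E_\theta\int_0^1(\hat u-u)^2dt,\qquad R_t(\hat u)=\sup_{\theta\in\Theta}\mathbf E_\theta\big(\hat u(t)-u(t)\big)^2,\qquad R(\hat u)=\sup_tR_t(\hat u).$$

Let $G^*$ and $R^*$ be the infima of $G$ and $R$ over all estimates. Define the real number $N$ by

$$2\sum_kk^{2\beta}\sigma_k^2=n,\qquad \sigma_k^2=\big((N/k)^{\beta+1/2}-1\big)_+ .\tag{2.1}$$

Then $N^{2\beta+1}\sim(\beta+\frac12)n$. Put

$$L=\log N=\frac{\log\varepsilon^{-2}}{2\beta+1}+O(1),\qquad W=\frac{L+\log L}{2\beta}.$$

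In this notation

$$G^*=L+O(1),\qquad R^*=L+\frac L{2\beta}+O(1).\tag{2.2}$$

These relations are due to [9, Theorems 1 and 2]. Section 3 gives the first for every $\beta>0$.

Our subject is the trade-off curve

$$\mathcal R(\Delta)=\inf\{R(\hat u):\ G(\hat u)\le G^*+\Delta\}.$$

An estimate is first-order minimax on the interval if its excess $G(\hat u)-G^*$ is $o(L)$, and second-order minimax if the excess is $o(1)$.

To describe the scalar problem, let $\xi\sim\mathcal N(0,1)$. For a measurable rule $\delta:\mathbf R\to\mathbf R$ write

$$r(\delta,\mu)=\mathbf E\big(\delta(\mu+\xi)-\mu\big)^2,\qquad \bar r(\delta)=\sup_\mu r(\delta,\mu).$$

Bickel's curve and its weighted form are

$$M(x)=\inf\{\bar r(\delta):\ r(\delta,0)\le x\},\qquad B(p)=\inf_\delta\big[(1-p)\,r(\delta,0)+p\,\bar r(\delta)\big].\tag{2.3}$$

They do not depend on $\beta$, $P$, or $\varepsilon$, and $1<M(x)<\infty$ for $0<x<1$.

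Throughout, $\beta$ and $P$ are fixed and $\varepsilon\to0$.

**THEOREM 1.** *For every fixed $p\in(0,1)$,*

$$\inf_{\hat u}\big[(1-p)G(\hat u)+pR(\hat u)\big]=L+B(p)\,\frac{L+\log L}{2\beta}+O(1).\tag{2.4}$$

*For every fixed $x\in(0,1)$,*

$$\mathcal R(xW)=L+M(x)\,W+O(1).\tag{2.5}$$

By (2.2), the term $\log L$ is absent both for $p=0$ and for $p=1$. It arises only when the two losses are combined.

Since $M(x)>1$ for all $x<1$, an estimate with $R(\hat u)\sim R^*$ must have $G(\hat u)\sim R^*$. Its efficiency on the interval is therefore $2\beta/(2\beta+1)$. At the other end of the curve the loss is unbounded.

**THEOREM 2.** *Fix $a\in(0,\frac12)$. Suppose that $\Delta\ge N^{-a}$ and $\Delta=o(L)$, and put $\ell=\log(L/\Delta)$. Then*

$$\mathcal R(\Delta)=(1+o(1))\,\frac{\ell\,(L-\ell)}{\beta}.\tag{2.6}$$

*Moreover, if $G(\hat u)\le G^*+\Delta$, then $R_t(\hat u)\ge(1-o(1))\,\ell(L-\ell)/\beta$ for all $t$ outside a set of measure $O(1/\ell)$.*

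Thus every estimate that is first-order minimax on the interval misses the pointwise rate. For $\Delta=N^{-a}$, the right-hand side of (2.6) is asymptotic to $a(1-a)L^2/\beta$. Taking $\Delta=1$ in the lower bound and $\Delta=1/\log L$ in the upper bound gives the following statement in the original units.

**COROLLARY.** *If an estimate of $f^{(-1/2)}$ is second-order minimax on the interval, then outside a set of points of vanishing measure its maximal pointwise risk is at least*

$$\frac{1+o(1)}{\pi\beta(2\beta+1)}\;\varepsilon^2\log\frac1{\varepsilon^2}\,\log\log\frac1{\varepsilon^2}.$$

*Some second-order minimax estimate has risk at most this quantity at all points.*

Linear estimates are first-order minimax for each loss separately. For the joint problem they lose a power of $\varepsilon$. We call $\hat u$ linear if $\hat u(t)=\sum_k\langle c_k(t),X_k\rangle$ with nonrandom, square summable $c_k(t)$.

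**THEOREM 3.** *There is $c>0$, depending only on $\beta$, such that every linear estimate satisfies*

$$R(\hat u)\ge c\,n\,e^{-2\beta G(\hat u)}.$$

*For fixed $x\in(0,1)$, the infimum of $R$ over the linear estimates with $G\le G^*+xW$ has order $N^{1-x}L^{-x}$.*

A loss of a power at a point was observed in [1] for a Bayes estimate of $f$. Theorems 2 and 3 show that second-order minimax estimates on the interval can behave very differently at points: the linear ones have $R\ge cN$, whereas the best ones have $R\sim\beta^{-1}L\log L$.

## 3. Reduction to high frequencies

The letters $C,c$ denote positive constants that do not depend on $\varepsilon$, $t$, $\theta$, or the estimate. We take $\varepsilon$ sufficiently small. A quantity is called *negligible* if it is $O(N^{-q})$ for every $q$, uniformly in $t$ and $\theta$.

The projection estimate and the part of $u$ that it omits are

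$$Y_K(t)=\sum_{k\le K}k^{-1/2}\langle X_k,e_k(t)\rangle,\qquad b_K(t)=\sum_{k>K}k^{-1/2}\langle\theta_k,e_k(t)\rangle.$$

For $K\ge1$, the Cauchy–Schwarz inequality gives

$$b_K^2(t)\le CK^{-2\beta}\sum_{k>K}k^{2\beta}|\theta_k|^2.\tag{3.1}$$

We also write $V_K=\sum_{N<k\le K}k^{-1}$.

If $\zeta_i$ are independent standard normal variables and $\sum\lambda_i^2\le s^2$, then

$$\mathbf P\Big\{\Big|\sum\lambda_i(\zeta_i^2-1)\Big|>y\Big\}\le3e^{-y/(4s)}.\tag{3.2}$$

This follows from Markov's inequality and the bound $\mathbf Ee^{\lambda(\zeta_1^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le\frac14$.

The linear estimate of [14], [9] is

$$\tilde u(t)=\sum_kh_kk^{-1/2}\langle X_k,e_k(t)\rangle,\qquad h_k=\frac{\sigma_k^2}{1+\sigma_k^2}=\big(1-(k/N)^{\beta+1/2}\big)_+ .$$

Put

$$g=\sum_k\frac{h_k}k,\qquad \kappa=\frac{n}{2N^{2\beta+1}},\qquad \eta(\theta)=1-\frac1n\sum_{k\le2N}k^{2\beta}|\theta_k|^2 .$$

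Since $\sum_{k\le N}(1-h_k)/k\le C$, we have $g=L+O(1)$. Also, $\kappa\to1/(2\beta+1)$. The number $\eta(\theta)\in[0,1]$ is the share of the Sobolev constraint left for the frequencies above $2N$.

**LEMMA 1.** *For every $\theta\in\Theta$,*

$$\mathbf E_\theta\int_0^1(\tilde u-u)^2dt\le g-\tfrac12\kappa\,\eta(\theta).$$

*Proof.* The risk equals $\sum h_k^2/k+\sum(1-h_k)^2|\theta_k|^2/(2k)$. We have $(1-h_k)^2/k\le k^{2\beta}N^{-2\beta-1}$, with equality for $k\le N$. For $k>2N$ this bound can be halved. Hence the second sum is at most $\kappa(1-\eta(\theta)/2)$. By (2.1),

$$g-\sum_k\frac{h_k^2}k=\sum_k\frac{(1-h_k)^2\sigma_k^2}k=\kappa.\qquad\square$$

Denote by $\Theta^+(\alpha)$ the set of $\theta$ with $\theta_k=0$ for $k\le N$ and $\|\theta\|_\beta^2\le\alpha n$. The next lemma uses Pinsker's prior, as in [9, section 3.2], but reserves the share $\alpha$ for high frequencies.

**LEMMA 2.** *Fix $a\in(0,\frac12)$ and let $N^{-a}\le\alpha\le\frac14$. For every estimate $\hat u$ there is an estimate $\check u$, depending only on $(X_k)_{k>N}$, such that*

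$$G(\hat u)\ge g-C\alpha+\int_0^1\mathbf E_0\check u^2(t)\,dt,\tag{3.3}$$

$$R_t(\hat u)\ge g-C\alpha+\sup_{\theta\in\Theta^+(\alpha)}\mathbf E_\theta\big(\check u(t)-u(t)\big)^2\quad\text{for all }t.\tag{3.4}$$

*Proof.* Superscripts $-$ and $+$ will mark the parts with $k\le N$ and $k>N$. Let $\theta_k$, $k\le N$, be independent $\mathcal N(0,(1-2\alpha)\sigma_k^2I_2)$ vectors. The Bayes risk for $u^-(t)$ is

$$g'=\sum_k\frac1k\,\frac{(1-2\alpha)\sigma_k^2}{1+(1-2\alpha)\sigma_k^2}\ge g-4\alpha\sum_{k\le N}\frac{1-h_k}k\ge g-C\alpha.$$

Let $A=\{\|\theta^-\|_\beta^2\le(1-\alpha)n\}$. The mean of $\|\theta^-\|_\beta^2$ is $(1-2\alpha)n$, and

$$\sum_k(k^{2\beta}\sigma_k^2)^2\le N^{2\beta+1}\sum_{k\le N}k^{2\beta-1}\le Cn^2/N.$$

By (3.2), $\mathbf P(A^c)\le3\exp(-c\alpha\sqrt N)$, which is negligible.

Let $\nu$ be the prior conditioned on $A$. Let $T(t)$ be the posterior mean of $u^-(t)$ under $\nu$, and $\rho(t)$ its Bayes risk. We have $|T(t)|\le C\sqrt n$, and $\mathbf E[u^-(t)]^4\le Cn^2$ under the Gaussian prior. Using $T(t)$ as an estimate under the Gaussian prior gives

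$$g'\le\rho(t)+Cn\,\mathbf P(A^c)^{1/2}.$$

Thus $\rho(t)\ge g-C\alpha$ for every $t$.

Now draw $\theta^-$ from $\nu$ and fix $\theta^+\in\Theta^+(\alpha)$. The resulting parameter belongs to $\Theta$. The error $T(t)-u^-(t)$ has conditional mean zero given all the observations. Therefore

$$\mathbf E\big(\hat u(t)-u(t)\big)^2=\rho(t)+\mathbf E\big(\hat u(t)-T(t)-u^+(t)\big)^2.$$

Define $\check u(t)$ by averaging $\hat u(t)-T(t)$ over the marginal law of $X^-$, and put it equal to zero where this average does not exist. This law does not depend on $\theta^+$, and $X^-$ is independent of $X^+$. Jensen's inequality now gives (3.4). Taking $\theta^+=0$ and integrating in $t$ gives (3.3). $\square$

In particular, for every fixed $a\in(0,\frac12)$,

$$g-CN^{-a}\le G^*\le g.\tag{3.5}$$

## 4. Estimation of a normal mean

The first part of the next lemma collects standard properties of (2.3); compare [3]. We use the fact that the rule $\delta(z)=z$ is minimax and admissible [12].

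**LEMMA 3.** (i) *Let $x,p\in(0,1)$. Both infima in (2.3) are attained by odd rules, and $B(p)<1<M(x)<\infty$. The function $M$ is convex and nonincreasing. For each $x\in(0,1)$ there is $p\in(0,1)$ with*

$$B(p)=(1-p)x+pM(x).\tag{4.1}$$

(ii) *If $\delta$ is odd and $\bar r(\delta)\le y$, then $r(\delta,\mu)\le r(\delta,0)+C(y)\mu^2$ for all $\mu$.*

*Proof.* (i) Soft thresholding at level $\lambda$ has $\bar r=1+\lambda^2$. Its risk at zero is $\mathbf E(|\xi|-\lambda)_+^2$, which tends to zero as $\lambda\to\infty$ and equals $1-2\lambda\mathbf E|\xi|+O(\lambda^2)$ as $\lambda\to0$. Hence $M(x)<\infty$ and $B(p)<1$.

Let $\varphi$ be the standard normal density. Each functional $r(\cdot,\mu)$ is convex on $\mathbf L_2(\varphi)$, and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Rules with bounded risk at zero form a weakly relatively compact set, so both infima are attained. Replacing $\delta(z)$ by $(\delta(z)-\delta(-z))/2$ makes a minimizer odd.

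Admissibility now gives $M(x)>1=M(1)$. Convexity of the risk gives convexity of $M$, and monotonicity is obvious. A supporting line of $M$ at $x$ has a finite negative slope. Writing this slope as $-(1-p)/p$ gives (4.1).

(ii) Put $D=\delta(\mu+\xi)-\mu$. A shift of the Gaussian measure and the triangle inequality give

$$\mathbf E(e^\xi+e^{-\xi})D^2=\sqrt e\sum_\pm\mathbf E\big(\delta(\mu\pm1+\xi)-\mu\big)^2\le2\sqrt e\,(\sqrt y+1)^2.\tag{4.2}$$

The risk is smooth and even in $\mu$. Differentiating $\int(\delta(z)-\mu)^2\varphi(z-\mu)\,dz$ twice, we find

$$\partial_\mu^2r(\delta,\mu)=\mathbf E\big[2-4\xi D+(\xi^2-1)D^2\big]\le4+3\mathbf E\xi^2D^2\le C(y).$$

Taylor's formula completes the proof. $\square$

For $p=1$ there is no least favorable prior, since nearly least favorable priors spread over the whole line. For $p<1$ there is one with exponential tails. This difference is the source of the term $\log L$ in Theorem 1.

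**LEMMA 4.** *For each $p\in(0,1)$ there is a probability measure $Q$ on $\mathbf R$ with $Q(\{0\})\ge1-p$, with Bayes risk at least $B(p)$, and with $\int e^{s|\mu|}dQ<\infty$ for some $s>0$.*

*Proof.* For an integer $m$, consider the priors that equal zero with probability $1-p$ and follow a distribution $H$ on $[-m,m]$ with probability $p$. The minimax theorem for a compact parameter set [15] provides a least favorable $H_m$. Denote the corresponding prior by $Q_m$ and its posterior mean by $\delta_m$. The saddle point property says that

$$r(\delta_m,\mu)\le y_m:=\int r(\delta_m,\cdot)\,dH_m\qquad(|\mu|\le m),$$

with equality $H_m$-almost everywhere. With $x_m=r(\delta_m,0)$, the Bayes risk is $(1-p)x_m+py_m\le B(p)$.

Pass to a subsequence along which $x_m\to x'$, $y_m\to y'$, and $\delta_m\to\delta$ weakly in $\mathbf L_2(\varphi)$. Then $r(\delta,0)\le x'$ and $\bar r(\delta)\le y'$. Hence

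$$(1-p)x'+py'=B(p)<1.$$

Since $y'\ge1$, we have $x'<1$. Admissibility then shows that $y'>1$.

Inequality (4.2) holds for $\delta_m$ and $|\mu|\le m$, with $y=y_m$. Only the case where $\mu\pm1$ leaves $[-m,m]$ needs comment. The rule $\delta_m$ is nondecreasing with values in $[-m,m]$. So if $\mu+1>m$, then

$$\mathbf E\big(m-\delta_m(\mu+1+\xi)\big)^2\le r(\delta_m,m)\le y_m,$$

and $|m-\mu|\le1$. The other endpoint is treated in the same way.

Let $\mu\sim Q_m$ and $Z=\mu+\xi$. A posterior mean minimizes the conditional squared error, so for $0<s\le1$

$$\mathbf Ee^{s|Z|}\big(\delta_m(Z)-\mu\big)^2\le\mathbf Ee^{s|Z|}\xi^2.$$

On the left, discard the component at zero and use $e^{s|Z|}\ge e^{s|\mu|}(1-s|\xi|)$ together with (4.2). On the right, use $e^{s|Z|}\le e^{s|\mu|}e^{s|\xi|}$. With $I_m=\int e^{s|\mu|}dH_m$, we obtain

$$p(y_m-Cs)I_m\le(1+Cs)(1-p+pI_m),$$

where $C$ does not depend on $m$ or $s$. Because $y'>1$, the integrals $I_m$ are bounded for a sufficiently small $s$.

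Consequently a further subsequence of $Q_m$ converges weakly to a probability measure $Q$ with the required atom and exponential moment. For a bounded rule $\delta$, the risk is continuous and grows at most quadratically. Therefore

$$\int r(\delta,\mu)\,dQ=\lim_m\int r(\delta,\mu)\,dQ_m\ge B(p).$$

Truncations of the posterior mean approach the Bayes risk of $Q$, so this risk is at least $B(p)$. $\square$

We also need to bound the gain from a weak additional observation.

**LEMMA 5.** *Let $\mu$ be a bounded random variable and $v=v(\mu)$ a bounded vector in a Euclidean space. Let $Z=\mu+\xi$ and $Z'=v+\xi'$, where $\xi,\xi'$ are standard Gaussian and $\mu,\xi,\xi'$ are independent. Then*

$$\mathbf E\operatorname{Var}(\mu\mid Z)-\mathbf E\operatorname{Var}(\mu\mid Z,Z')\le\big(\mathbf E\mu^4\,\mathbf E|v|^4\big)^{1/2}.$$

*Proof.* Regard $Z'$ as the value at $s=1$ of a Wiener process with drift $v$. This value is sufficient for the path on $[0,1]$. Let $\mathcal F_s$ be generated by $Z$ and the path up to time $s$, and put $\mu_s=\mathbf E(\mu\mid\mathcal F_s)$. The filtering equation [8], which here is Itô's formula applied to the Bayes formula, reads

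$$d\mu_s=\big\langle\operatorname{Cov}(\mu,v\mid\mathcal F_s),\,d\bar w_s\big\rangle,$$

where $\bar w$ is the innovation Wiener process. The difference to be bounded equals

$$\mathbf E(\mu_1-\mu_0)^2=\int_0^1\mathbf E\big|\operatorname{Cov}(\mu,v\mid\mathcal F_s)\big|^2ds\le\int_0^1\mathbf E\big[\mathbf E(\mu^2\mid\mathcal F_s)\,\mathbf E(|v|^2\mid\mathcal F_s)\big]ds.$$

It remains to apply the Cauchy–Schwarz and Jensen inequalities. $\square$

## 5. The interior of the trade-off curve

In this section $K=(c_0nL)^{1/(2\beta)}$, where the constant $c_0>0$ is chosen in the proof of Lemma 7. For any such constant, $V_K=W+O(1)$.

**5.1. An upper bound.** Following the form of the compromise estimates in [4], we apply a scalar rule to the difference of two projection estimates:

$$\hat u_\delta(t)=Y_N(t)+\sqrt{V_K}\;\delta\bigg(\frac{Y_K(t)-Y_N(t)}{\sqrt{V_K}}\bigg).$$

**LEMMA 6.** *If $\delta$ is odd and $\bar r(\delta)\le y$, then*

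$$G(\hat u_\delta)\le L+r(\delta,0)W+C(y),\qquad R(\hat u_\delta)\le L+\bar r(\delta)W+C(y).$$

*Proof.* The argument of $\delta$ is normal with unit variance and mean $\mu(t)=(b_N(t)-b_K(t))/\sqrt{V_K}$. It is independent of $Y_N(t)$. By (3.1), $b_K^2(t)\le C/L$. Hence

$$\mathbf E_\theta\big(\hat u_\delta(t)-u(t)\big)^2\le\sum_{k\le N}\frac1k+\Big(\sqrt{V_K\,r(\delta,\mu(t))}+|b_K(t)|\Big)^2\le L+V_K\,r(\delta,\mu(t))+C(y).$$

This proves the bound for $R$. For $G$, apply Lemma 3(ii) and note that

$$V_K\int_0^1\mu^2(t)\,dt\le\sum_{k>N}\frac{|\theta_k|^2}{2k}\le\kappa.\qquad\square$$

**5.2. A lower bound.** For a fixed $t$ and any $J\ge2N$, let $d_J$ be the unit vector of $l_2$ with components

$$(d_J)_k=(kV_J)^{-1/2}e_k(t)\,\mathbf 1\{N<k\le J\}.$$

For $\theta=d_J$ we have $u(t)=\sqrt{V_J}$. Furthermore,

$$\|d_J\|_\beta^2\le CJ^{2\beta}/V_J,\qquad \langle d_J,d_{J'}\rangle=\sqrt{V_J/V_{J'}}\quad(J\le J').\tag{5.1}$$

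Only bounded multiples of $d_K$ belong to $\Theta$, whereas the prior of Lemma 4 need not have bounded support. We therefore bend the line $\{\mu d_K\}$ by lowering the cutoff as $|\mu|$ grows.

**LEMMA 7.** *For fixed $p\in(0,1)$ and every estimate $\hat u$,*

$$(1-p)G(\hat u)+pR(\hat u)\ge L+B(p)W-C.$$

*Proof.* Take $Q$ from Lemma 4 and move its mass outside $[-L^2,L^2]$ to zero. Call the result $Q'$. The posterior mean under $Q'$ is bounded by $L^2$. Using it under $Q$ shows that the Bayes risk of $Q'$ is at least

$$B(p)-4\int_{|\mu|>L^2}\mu^2dQ\ge B(p)-C/L.\tag{5.2}$$

Each absolute moment of $Q'$ is bounded uniformly in $\varepsilon$.

Fix $t$. For $|\mu|\le L^2$ put

$$K(\mu)=K(1+|\mu|)^{-1/\beta},\qquad \theta^\mu=\mu\sqrt{V_K/V_{K(\mu)}}\;d_{K(\mu)}.$$

Then

$$0\le V_K-V_{K(\mu)}\le1+\beta^{-1}\log(1+|\mu|),$$

and in particular $V_{K(\mu)}\ge V_K/2$. By (5.1),

$$\|\theta^\mu\|_\beta^2\le C\mu^2K(\mu)^{2\beta}/L\le Cc_0n,$$

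where $C$ does not depend on $c_0$. Choose $c_0$ so small that $\theta^\mu\in\Theta^+(\frac14)$.

At $\theta^\mu$ we have $u(t)=\mu\sqrt{V_K}$ and $\langle\theta^\mu,d_K\rangle=\mu$. Thus $\theta^\mu=\mu d_K+v(\mu)$, where $v(\mu)$ is orthogonal to $d_K$ and

$$|v(\mu)|^2=\mu^2\Big(\frac{V_K}{V_{K(\mu)}}-1\Big)\le\frac{C(1+|\mu|)^3}L.$$

The observations with $N<k\le K$ split into their component along $d_K$ and the orthogonal component. These form a pair $(Z,Z')$ as in Lemma 5. The observations with $k>K$ are pure noise. By Lemma 5 and (5.2), the Bayes risk for $u(t)$ with $\mu\sim Q'$ is at least

$$V_K\big(B(p)-C/L\big)\ge B(p)W-C.$$

Let $\check u$ be given by Lemma 2 with $\alpha=\frac14$. Since $\theta^0=0$ and $Q'(\{0\})\ge1-p$, for every $t$ we have

$$(1-p)\,\mathbf E_0\check u^2(t)+p\sup_{\theta\in\Theta^+(1/4)}\mathbf E_\theta\big(\check u(t)-u(t)\big)^2\ge B(p)W-C.$$

By (3.4), the supremum is at most $R(\hat u)-g+C$. Integrate in $t$, apply (3.3), and recall that $g=L+O(1)$. $\square$

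*Proof of Theorem 1.* Formula (2.4) follows from Lemma 7 and from Lemma 6 applied to an odd rule attaining $B(p)$.

For (2.5), choose $p$ as in (4.1). If $G(\hat u)\le G^*+xW$, then Lemma 7 gives $R(\hat u)\ge L+M(x)W-C$.

Conversely, put $x'=x-C_1/W$ and apply Lemma 6, with $y=M(x/2)$, to an odd rule attaining $M(x')$. If the constant $C_1$ is large enough, then $G(\hat u_\delta)\le G^*+xW$. A finite convex function is locally Lipschitz, so $M(x')W\le M(x)W+C$. This gives the upper bound. $\square$

## 6. Estimates that are nearly minimax on the interval

In this section the assumptions of Theorem 2 hold. They imply that $\ell\to\infty$ and that $\ell\le L/2$ for small $\varepsilon$. Fix $\omega\in(0,1)$.

**6.1. An upper bound.** We move $\tilde u(t)$ just far enough to bring it within a distance $\tau$ of a projection estimate. This is the limited translation device of Efron and Morris [7]. The cutoff of the projection estimate will depend on the data, for the following reason. If $\eta(\theta)$ is small, a low cutoff suffices by (3.1), and large noise values are rare. If $\eta(\theta)$ is large, a higher cutoff is needed, but Lemma 1 then leaves room for more frequent errors.

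Put

$$\tau^2=(1+2\omega)\,\frac{\ell(L-\ell)}\beta,\qquad \eta_j=2^j\min(\Delta,1),\qquad K_j=(n\eta_jL^2)^{1/(2\beta)}.$$

The index $j$ runs from zero to the first value for which $\eta_j\ge1$. There are $O(L)$ indices, and $K_j>2N$ for all of them. Let $\hat u_j(t)$ be the point of the interval $[Y_{K_j}(t)-\tau,\,Y_{K_j}(t)+\tau]$ nearest to $\tilde u(t)$. Define

$$\hat\eta=1-\frac1n\sum_{k\le2N}k^{2\beta}\big(|X_k|^2-2\big),\qquad w_j(y)=\frac{\eta_j^{-2}e^{-y/\eta_j}}{\sum_i\eta_i^{-2}e^{-y/\eta_i}},$$

and

$$\hat u(t)=\sum_jw_j(\hat\eta)\,\hat u_j(t).\tag{6.1}$$

**LEMMA 8.** *The estimate (6.1) satisfies $G(\hat u)\le G^*+o(\Delta)$ and $R(\hat u)\le(1+o(1))\tau^2$.*

*Proof.* Fix $\theta$ and $t$, and omit $t$ from the notation. Write $\eta=\eta(\theta)$, $w_j=w_j(\eta)$, $\hat w_j=w_j(\hat\eta)$, and $b_j=b_{K_j}$. All bounds below are uniform in $\theta$, $t$, and $j$.

*The weights.* Put $x_j=(\eta+\eta_0)/\eta_j$. Some $\eta_i$ lies between $\max(\eta,\eta_0)$ and twice this number. Keeping only this term in the denominator of $w_j$ gives $w_j\le Cx_j^2e^{-x_j}$. The numbers $x_j$ form a geometric progression, so

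$$\sum_jw_j\eta_j\le C(\eta+\eta_0)\sum_jx_je^{-x_j}\le C(\eta+\Delta).\tag{6.2}$$

Call $j$ *relevant* if $\eta\le L^2\eta_j$. For the other indices $w_j$ is negligible. For relevant indices, (3.1) gives

$$b_j^2\le C\eta nK_j^{-2\beta}\le C.\tag{6.3}$$

*The noise.* Let $Z_j=Y_{K_j}-\tilde u$. Gaussian regression on $Z_j$ gives

$$Y_{K_j}-u=-b_j+\zeta_j+\zeta_j',$$

where $\zeta_j$ is a multiple of $Z_j-\mathbf E_\theta Z_j$, and $\zeta_j'$ is centered and independent of $Z_j$. Both are normal with variances $O(L)$. The variance of $\zeta_j$ is

$$v_j=\Big(\sum_{k\le K_j}\frac{1-h_k}k\Big)^2\Big/\sum_{k\le K_j}\frac{(1-h_k)^2}k=\log\frac{K_j}N+O(1),$$

because each of the two sums equals $\log(K_j/N)+O(1)$.

Put $\ell_j=\log\big(L/\max(\Delta,\eta_j)\big)$. Then $\ell_j\le\ell\le L/2$, $\min_j\ell_j\to\infty$, and $\log(1/\eta_j)=\ell_j+O(\log L)$. Hence

$$v_j=(1+o(1))\,\frac{L-\ell_j}{2\beta}.$$

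The function $y(L-y)$ increases on $[0,L/2]$. So for any fixed $C$ we eventually have $(\tau-C)^2/(2v_j)\ge(1+\omega)\ell_j$. Since $\mathbf E(|\xi|-\lambda)_+^2\le e^{-\lambda^2/2}$ for $\lambda\ge0$, it follows that

$$\mathbf E\big(|\zeta_j|+C-\tau\big)_+^2\le v_je^{-(1+\omega)\ell_j}=o(\Delta+\eta_j).\tag{6.4}$$

*The exceptional event.* We have

$$\eta-\hat\eta=\frac2n\sum_{k\le2N}k^{2\beta}\langle\theta_k,\xi_k\rangle+\frac1n\sum_{k\le2N}k^{2\beta}\big(|\xi_k|^2-2\big).$$

The first term is normal with variance at most $4(2N)^{2\beta}/n\le C/N$. The second is covered by (3.2), and the squares of its coefficients add up to at most $C/N$. Choose $s>0$ with $a+2s<\frac12$. The complement of the event

$$A=\big\{|\hat\eta-\eta|\le N^{-2s}\eta_0,\ \ \max_j|\zeta_j'|\le N^s\big\}$$

then has negligible probability. The weights are at most one, and all the errors considered here have fourth moments bounded by a power of $N$. Therefore $A^c$ contributes negligibly to the expectations below.

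The logarithmic derivative of $w_j(y)$ is at most $1/\eta_0$ in absolute value. Consequently, on $A$,

$$\hat w_j=\big(1+O(N^{-2s})\big)w_j,\qquad |(\hat w_j-w_j)\zeta_j'|\le\hat w_j.\tag{6.5}$$

*The pointwise risk.* By convexity, $(\hat u-u)^2\le\sum_j\hat w_j(\hat u_j-u)^2$. Also, $|\hat u_j-u|\le\tau+|Y_{K_j}-u|$. From (6.3) and (6.5) we get

$$\mathbf E_\theta(\hat u-u)^2\le(1+o(1))\big(\tau+C\sqrt L\big)^2+o(1)=(1+o(1))\tau^2,$$

since $\tau^2/L\to\infty$.

*The integrated risk.* Let $S_j=\hat u_j-\tilde u=\operatorname{sgn}(Z_j)(|Z_j|-\tau)_+$. When $S_j\ne0$, we have $\hat u_j=Y_{K_j}-\tau\operatorname{sgn}S_j$. Hence

$$D_j:=(\hat u_j-u)^2-(\tilde u-u)^2=-S_j^2-2\tau|S_j|+2S_j(\zeta_j+\zeta_j'-b_j).$$

Since $S_j$ is a function of $Z_j$, we have $\mathbf E_\theta S_j\zeta_j'=0$. We may thus subtract $2w_jS_j\zeta_j'$ from $\hat w_jD_j$ without changing its mean. By (6.5), on $A$,

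$$\hat w_jD_j-2w_jS_j\zeta_j'\le\hat w_j\Big[-S_j^2+2|S_j|\big(|\zeta_j|+|b_j|+1-\tau\big)\Big]\le2w_j\big(|\zeta_j|+|b_j|+1-\tau\big)_+^2 .$$

Take expectations and sum over $j$. For relevant indices use (6.3) and (6.4), and then (6.2). All other contributions are negligible, and hence are $o(\Delta)$. We obtain

$$\mathbf E_\theta(\hat u-u)^2\le\mathbf E_\theta(\tilde u-u)^2+o(\Delta+\eta).$$

Integration in $t$ and Lemma 1 give

$$\mathbf E_\theta\int_0^1(\hat u-u)^2dt\le g-\tfrac12\kappa\eta+o(\Delta+\eta)\le g+o(\Delta).$$

Finally, (3.5) with an exponent in $(a,\frac12)$ shows that $g=G^*+o(\Delta)$. $\square$

**6.2. A lower bound.** Here we combine Lemma 2 with a two-point argument of the kind used in [13], [5], [6].

**LEMMA 9.** *If $G(\hat u)\le G^*+\Delta$, then there is a set of measure $O(1/\ell)$, not depending on $\omega$, outside of which*

$$R_t(\hat u)\ge(1-\omega-o(1))\,\frac{\ell(L-\ell)}\beta .$$

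*Proof.* Apply Lemma 2 with $\alpha=\min(\Delta,\frac14)$. Since $G^*\le g$, inequality (3.3) gives $\int_0^1\mathbf E_0\check u^2(t)\,dt\le C\Delta$. Therefore

$$\mathbf E_0\check u^2(t)\le\ell\Delta\tag{6.6}$$

outside a set of measure $C/\ell$. Fix a point $t$ satisfying (6.6).

Let $J=(c_1\alpha n)^{1/(2\beta)}$ and $\mu=\sqrt{2(1-\omega)\ell}$. Since $\log(1/\alpha)=\ell+O(\log L)$,

$$V_J=\frac{\log(N\alpha)}{2\beta}+O(1)=(1+o(1))\,\frac{L-\ell}{2\beta}.$$

We have $\mu^2\le L$. By (5.1), the vector $\theta=\mu d_J$ belongs to $\Theta^+(\alpha)$ if the constant $c_1$ is small enough.

Consider the event $F=\{|\check u(t)|>\sqrt{V_J}\}$. By (6.6), $\mathbf P_0(F)\le C\ell e^{-\ell}$. Define $z$ by $\mathbf P\{\xi>z\}=C\ell e^{-\ell}$, so that $z\sim\sqrt{2\ell}$. The Neyman–Pearson lemma gives

$$\mathbf P_\theta(F)\le\mathbf P\{\xi>z-\mu\}\to0.$$

At $\theta$ the true value is $u(t)=\mu\sqrt{V_J}$. Hence

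$$\mathbf E_\theta\big(\check u(t)-u(t)\big)^2\ge(1-o(1))(\mu-1)^2V_J,$$

and (3.4) completes the proof. $\square$

Since $\omega$ is arbitrary, Lemmas 8 and 9 together prove Theorem 2.

## 7. Linear estimates

*Proof of Theorem 3.* Let $\hat u$ be linear with $R=R(\hat u)<\infty$, and put $s_k(t)=k^{-1/2}e_k(t)$. The largest squared bias at $t$ is

$$n\sum_kk^{-2\beta}|c_k(t)-s_k(t)|^2,$$

and it does not exceed $R$. Put $J=(n/R)^{1/(2\beta)}$. Minimizing each term over $c_k(t)$, we obtain

$$1+\sum_k|c_k(t)|^2\ge\sum_k\Big[|c_k(t)|^2+(J/k)^{2\beta}|c_k(t)-s_k(t)|^2\Big]\ge\sum_k\frac1{k\,\big(1+(k/J)^{2\beta}\big)}\ge\log J-C.$$

The sum $\sum_k|c_k(t)|^2$ is the variance of $\hat u(t)$. Thus $G(\hat u)\ge\log J-C$, which is the first assertion.

If $G(\hat u)\le G^*+xW$, it follows that

$$R\ge cNe^{-2\beta xW}=cN^{1-x}L^{-x}.$$

Conversely, take $J=c_2Ne^{xW}$. For a small enough constant $c_2$,

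$$G(Y_J)\le\log J+1+\kappa\le G^*+xW.$$

By (3.1), $R(Y_J)\le\log J+1+CnJ^{-2\beta}\le CN^{1-x}L^{-x}$. $\square$
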